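# A Complexity Trichotomy for Adversarial Link Prediction in Spatial Networks with $\ell_p$ Distance Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a spatial network, nodes are feature vectors and links are predicted between nearby nodes. An attacker may move $k$ nodes, each by at most $\epsilon$, to push every target pair beyond the prediction radius $\rho$. Godziszewski, Vorobeychik and Michalak showed that this problem is NP-hard in the Euclidean plane for small $\epsilon$. We determine its complexity when the radius and the budget are measured in the same $\ell_p$ norm, for every fixed dimension, every rational or infinite $p\ge1$, and all fixed rational $\epsilon,\rho>0$. On the line, the problem is polynomial for $\epsilon\le\rho/2$ and NP-complete otherwise. In higher dimensions, it is NP-complete for $p\in\{1,\infty\}$ and complete for the existential theory of the reals for the other $p$. In all the hard cases, the least number of moved nodes is NP-hard to approximate within $n^{1-\delta}$, even if the budget may be exceeded by any constant factor.

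## KEYWORDS

Link prediction; Adversarial perturbations; Existential theory of the reals; Hardness of approximation

## 1 INTRODUCTION

People with similar attributes tend to be connected, so an analyst can infer undisclosed relationships by comparing feature vectors. Those who want to keep a relationship private can respond by altering their features. When many relationships must be hidden at once, the alterations interact, since a step away from one node may be a step towards another.

Godziszewski, Vorobeychik and Michalak [7] formalized this task as *Set Adversarial Link Prediction in Spatial Networks* (SALPSN). Their main theorem states that it is NP-hard. The proof reduces from Vertex Cover and uses the Euclidean plane with a budget of at most about $0.29\rho$. All the difficulty of those instances lies in selecting the nodes to move. The proof does not tell us whether the problem belongs to NP, what happens with a single feature, or whether it is hard to place the nodes once they are selected.

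We answer these questions for predictors that threshold an $\ell_p$ distance, with $p$ rational or infinite and the budget measured in the same norm. Our contributions are:

1. In every dimension $D\ge2$, for every rational $1<p<\infty$ and every fixed rational budget, SALPSN is $\exists\mathbb R$-complete. It therefore lies outside NP unless $\mathrm{NP}=\exists\mathbb R$.
2. It is NP-complete if $D\ge2$ and $p\in\{1,\infty\}$, or if $D=1$ and $\epsilon>\rho/2$.
3. In the one remaining case, $D=1$ and $\epsilon\le\rho/2$, an optimal attack can be found in polynomial time.
4. The classification is unchanged when the set of moved nodes is prescribed.
5. In every hard case, the number of moved nodes is NP-hard to approximate within $n^{1-\delta}$, where $n$ is the number of nodes and $\delta>0$ is any constant. This holds even if a successful attack is supplied and the budget is relaxed by a constant factor.

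## 2 RELATED WORK

The closest work is [7], which continues the study of attacks on link prediction based on network topology [16]. Besides NP-hardness, it states a conditional lower bound on the running time of approximation schemes. It also states two algorithmic claims that conflict with our results, which we discuss at the end of Section 5.

Requiring *all* pairs of points to be far apart leads to systems of distant representatives, shown NP-hard by Fiala, Kratochvíl and Proskurowski [4]. Such problems have also been studied through approximation [3] and parameterized complexity [5], and efficient algorithms exist on the line [10]. In SALPSN, the pairs to be separated form an arbitrary graph.

Realizing a graph with prescribed Euclidean edge lengths is $\exists\mathbb R$-complete [14], as is recognizing penny graphs [11]. See [15] for a survey. Those reductions use rigid bars, whereas a target pair gives only a lower bound on a distance. General $p$ adds a further obstacle: for integers $p\ge3$, the only rational points on the planar unit circle lie on the axes.

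Several ideas below come from earlier work. Abrahamsen, Miltzow and Seiferth [1] encode real numbers by tiny displacements of objects that push one another. Miltzow and Schmiermann [12] control Taylor errors by passing to a doubly exponentially small scale, and their theorem is the starting point of our reduction. Balancing the higher-order effects of sideways motion is familiar from tensegrity theory [2]. Our algorithm follows the approach to monotone relabelling of data in which one keeps a largest set free of violations [13]. To our knowledge, the classification is new, as is the construction in Theorem 2 that repeatedly squares its own error.

## 3 BACKGROUND

Following [7], the nodes of a spatial network form a finite set $V$ of points of $\mathbb R^D$. In particular, they are distinct. Input coordinates are rational and written in binary. Throughout, $\|\cdot\|$ is the $\ell_p$ norm, where $p\ge1$ is rational or $p=\infty$, and $\mathbf e_1,\dots,\mathbf e_D$ is the standard basis.

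A pair is *hidden* if its edge likelihood $f$ is at most a threshold $\theta$. We assume that $f$ exceeds $\theta$ at distances below $\rho$ and is smaller than $\theta$ at distances above $\rho$. This is the $\theta$-sensitivity of [7], with ties inside the ball excluded. Some such exclusion is needed, since a function equal to $\theta$ on the whole ball hides every pair.

There are two conventions at the boundary. Under the *weak rule*, a pair is hidden when its distance is at least $\rho$. Under the *strict rule*, its distance must exceed $\rho$. All our theorems hold for both rules.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP [15].

## 4 ATTACK MODEL

Let $H$ be a set of target pairs. An *attack with budget $\epsilon$* assigns to each node $v$ a position $v'\in\mathbb R^D$ with $\|v'-v\|\le\epsilon$. It *moves* $v$ if $v'\ne v$. It is *successful* if all pairs in $H$ are hidden at their new positions. Observed edges play no role once $f$ is fixed, so we omit them. The following problems are from [7].

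**Problem 1 (SALPSN).** *Given $V$, $H$, a set $S\subseteq V$ and an integer $k$, is there a successful attack with budget $\epsilon$ that moves at most $k$ nodes, all from $S$?*

**Problem 2 (Fixed-SALPSN).** *Given $V$, $H$ and $A\subseteq V$, is there a successful attack with budget $\epsilon$ that moves only nodes of $A$?*

We treat $D$, $p$, $\epsilon$ and $\rho$ as constants. After Theorem 1, we rescale so that $\rho=1$.

## 5 COMPLEXITY ANALYSIS

**Theorem 1.** *Fix $D\ge1$, a rational or infinite $p\ge1$, rationals $\epsilon,\rho>0$, and either rule. Then SALPSN, its restriction to $S=V$, and Fixed-SALPSN are each*

1. *in P, if $D=1$ and $\epsilon\le\rho/2$;*
2. *NP-complete, if $D=1$ and $\epsilon>\rho/2$, or if $D\ge2$ and $p\in\{1,\infty\}$;*
3. *$\exists\mathbb R$-complete, if $D\ge2$ and $1<p<\infty$.*

The lower bounds are Theorems 2 and 3, and the upper bounds are Theorems 4 and 5. In every reduction, yes-instances have an attack that succeeds under the strict rule, and no-instances fail even under the weak rule. One proof thus covers both rules.

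Our first tool confines a node near a convex set.

**Lemma 1 (Cages).** *Fix a rational $R>0$. Suppose we are given a rational point $v$, a rational box or segment $K$ inside the ball of radius $R$ about $v$, a rational $\eta\in(0,1)$, and a finite set of forbidden points. In time polynomial in the input length and $1/\eta$, one can find a nonempty set of $O(\eta^{-D})$ rational points, none forbidden and all within $R+3$ of $v$, such that:*

*(a) each of them is at distance more than $1$ from $K$;*

*(b) every $y$ with $\|y-v\|\le R$ and $\operatorname{dist}(y,K)\ge\eta$ is at distance less than $1$ from one of them.*

*Proof.* Take grid points forming an $\eta/8$-net of the ball of radius $R+2$ about $v$, with the grid shifted to avoid the forbidden points. Estimate their distances to $K$ within $\eta/8$, using a net of $K$. Keep the points whose estimate is at least $1+\eta/4$. The resulting set is nonempty and satisfies (a).

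For (b), let $z$ be a point of $K$ nearest to $y$, and let $d=\|y-z\|\ge\eta$. If $d\ge1+\eta/2$, put $y^*=y$. Otherwise put $y^*=z+(1+\eta/2)(y-z)/d$. Since $\operatorname{dist}(\cdot,K)$ is convex, $\operatorname{dist}(y^*,K)\ge1+\eta/2$ in both cases. Also $\|y^*-y\|\le1-\eta/2$. A net point within $\eta/8$ of $y^*$ is therefore kept, and its distance from $y$ is less than $1$. □

To *cage $v$ to $K$ with precision $\eta$ and multiplicity $M$*, we add $M$ disjoint sets from Lemma 1 as new nodes and make each new node a target partner of $v$. An attack that moves fewer than $M$ nodes leaves one set intact. If it is successful and has budget at most $R$, it must place $v$ within $\eta$ of $K$.

We also need two published results.

**Fact 1** (Miltzow and Schmiermann [12], the curved equality problem with $\delta=1/2$). *Let $F(x,y)$ be $C^2$ on a neighbourhood of $[-\frac12,\frac12]^2$ and computable on a real RAM with root extraction. Suppose that, at the origin, $F=0$, all first and second partial derivatives are rational, and $F_y^2F_{xx}-2F_xF_yF_{xy}+F_x^2F_{yy}\ne0$. Then it is $\exists\mathbb R$-hard to decide whether a system of constraints of the forms $a+b=c$, $a\ge0$, $a=\frac12$ and $F(a,b)=0$ has a solution with all variables in $[-\frac12,\frac12]$.*

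**Fact 2** (Jeronimo, Perrucci and Tsigaridas [8, Theorem 1]). *Let a compact subset of $\mathbb R^n$, $n\ge2$, be defined by $m$ weak polynomial inequalities. Suppose that these polynomials and an objective polynomial have degrees at most an even number $d$ and integer coefficients of absolute value at most $h$. If the minimum of the objective on the set is nonzero, its absolute value is at least $(2^{4-n/2}\max\{h,2n+2m\}d^n)^{-n2^nd^n}$.*

Let $p=r/s$ with integers $r>s\ge1$. A *two-sum system* consists of inequalities
$$x^h+y^h\le z^h\quad\text{or}\quad z^h\le x^h+y^h,\qquad h\in\{1,p\},$$
over positive variables, where $x,y,z$ need not be distinct. A *$\delta$-solution* is a positive vector that satisfies the system after every right-hand side is multiplied by $1+\delta$.

**Lemma 2.** *For every rational $p>1$ there is an integer $C$ such that, for two-sum systems of size $N$, it is $\exists\mathbb R$-hard to distinguish those having a solution with entries in $[1,C^2]$ from those having no $2^{-2^{CN}}$-solution.*

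*Proof.* Fact 1 applies to $F(a,b)=(1+a)^p+(1+b)^p-2$, for which the displayed expression equals $2p^3(p-1)$. Introduce a positive variable $o$ and write $x_a=(1+a)o$. The four constraints become
$$x_a+x_b=x_c+o,\qquad o\le x_a,\qquad 2x_a=3o,\qquad x_a^p+x_b^p=o^p+o^p,$$
and the range condition becomes $o\le2x_a\le3o$.

Each of these can be expressed with a constant number of auxiliary variables, each defined as $y+z$ or $(y^p+z^p)^{1/p}$ from earlier ones. An equation is a pair of inequalities, and $y\le z$ is expressed by $y^*=y+y$ and $y^*\le z+z$. In every $\delta$-solution with $\delta\le1$, all variables lie within a constant integer factor $C'$ of $o$. The system is homogeneous, so this gives the required range in the yes case.

In the no case, normalize $o=1$ and substitute $x=\xi_x^s$. Consider the pairs $(\xi,\delta)$ that satisfy the relaxed inequalities, with $0\le\delta\le1$ and $1/C'\le\xi_x\le C'$. They form a compact set defined by polynomials of bounded degree with bounded coefficients. On this set $\delta>0$, so Fact 2 gives $\delta\ge2^{-2^{O(N)}}$. □

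**Theorem 2.** *Let $D\ge2$, and let $p>1$ and $\epsilon>0$ be rational. Then SALPSN with $S=V$ and Fixed-SALPSN are $\exists\mathbb R$-hard.*

The construction uses axis-parallel rows of nodes at unit spacing. A sideways step of size $b$ frees about $|b|^p/p$ of room along a row. A node on the boundary of its budget ball instead loses about $\epsilon^{1-p}|b|^p/p$ when it moves sideways by $b$. These two effects let a family of rows with displacements of order $X$ control a perpendicular family with displacements of order $X^p$.

We spread each sideways displacement over a ramp of equal steps. Equal steps minimize the room freed, so errors inside a ramp matter only to second order. Each new family therefore roughly squares the relative error. After linearly many families, the precision suffices for Lemma 2.

*Proof.* We reduce from a two-sum system of size $N$.

**Parameters.** For a positive multiple $t$ of the denominator of $\epsilon$, put
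$$T=t^{r-s},\quad L=\epsilon t^{3s},\quad L'=\epsilon t^{2s},\quad w=T(T-1),\quad \beta=L(T+1)/p.$$
Fix $t$ so large that $w\ge2^r$, $\beta\ge2$ and $L'\ge\epsilon+2$. Fix an integer $q\ge1$ such that $W:=w2^{rq}\ge L2^{sq}$. Let $\alpha=(1-1/p)/8$. Constants in the $O(\cdot)$ error estimates below depend only on $D,p,\epsilon$.

Three more parameters are chosen in this order:

- a small rational constant $\gamma>0$;
- an integer $m$, equal to a large constant times $N$;
- $\tau=k^{-A_0}$, where $k$ is the number of row nodes defined below and $A_0$ is a large integer constant with $A_0\alpha\in\mathbb Z$.

Write
$$\tau_j=\tau^{p^j},\qquad \mu_j=\tau_j^{1-\alpha/2},\qquad\sigma_0=\tau^{1+4\alpha}.$$

**Rows.** Each row node $v$ has a *base point* $\bar v\in\mathbb Z^2\times\{0\}^{D-2}$. Its input position is specified later. A *row* is a sequence of nodes whose base points are consecutive on an axis-parallel line. Rows have *levels* $0,\dots,m+2$. Those of even level run along $\mathbf e_1$, and those of odd level along $\mathbf e_2$. The *position* of a row is its constant coordinate in the plane. We call the negative side of an axis *low* and the positive side *high*.

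Put $R_j=(m+4-j)B$, where the integer $B=O(N)$ is large enough for the layout below. The absolute values of the positions of level-$j$ rows lie in the *band* $[R_{j+1}+4,R_j-4]$. Such a row extends from coordinate $-R_{j-1}$ to $R_{j-1}$, unless it is shortened by a tether as described below. Its *core* is the part between $-R_{j+1}$ and $R_{j+1}$. Thus rows of level $j+1$ cross it inside its core, and rows of level $j-1$ cross it well outside.

A *tent of type $i$*, for $0\le i\le q$, consists of $L+L'-1$ rows at consecutive positions, each with an integer *label*. Read towards the origin, the absolute values of the labels rise from zero in $L$ steps of $2^{si}$ to the *peak* $L2^{si}$. They then return to zero in $L'$ steps of $t^s2^{si}$. These two parts are the *outer* and *inner ramps*. The two zeros do not correspond to rows. Labels are positive in low tents and negative in high tents, and their absolute values are at most $W$. The *weight* of the tent is $2^{ri}$.

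On each side of each level, we place the following objects from the outside inwards, with three empty positions between consecutive objects:

1. at levels $1,\dots,m+2$, the *calibration rows*;
2. at levels $0,\dots,m+1$, $W$ tents of each type for each variable, sorted together by decreasing type;
3. at levels $m+1$ and $m+2$, on the low side only, the *test rows*;
4. at levels $0,\dots,m+1$, one *slack row*.

For each variable, side and level with tents, designate one tent of type $q$ as the *anchor*.

**Crossings.** A row of level $j+1$ *rides* a tent or slack row of level $j$ if it shares its node with each row of that object where they cross. It is *tethered* to a tent if it ends at the peak row, its part further out being deleted, and it shares its nodes with the peak row and the rows of the inner ramp. At all other crossings, the two rows have separate nodes.

Every row of level $j+1$ rides both slack rows of level $j$. A slack row rides nothing else and is not tethered. The other rows use the tents of level $j$ as follows.

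- **Tent rows.** A row of the variable $x$ with label $c>0$ is tethered to the low anchor of $x$. It rides $W-c$ low and $c$ high type-0 tents of $x$. For $c<0$, exchange the sides and use $|c|$.
- **Calibration rows.** Let $U$ be a tent of $x$. Let $\mathcal U$ be a set of tents of $x$ on the opposite side, with total weight $w$ times the weight of $U$. For every such pair there is a row tethered to $U$ and riding $\mathcal U$. Its position is high if $U$ is low, and low if $U$ is high.
- **Test rows.** Each inequality has a row, at level $m+1$ if $h=1$ and at level $m+2$ if $h=p$. For $x^h+y^h\le z^h$, the row is tethered to the low anchor of $x$ and the high anchor of $y$, and rides the $W$ low type-0 tents of $z$. For $z^h\le x^h+y^h$, it is tethered to the low anchor of $z$, and rides the $W$ low type-0 tents of $x$ and the $W$ high type-0 tents of $y$.

Each level has $O(N)$ rows, so $k$ is polynomial in $N$.

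**The instance.** Consecutive nodes of a row form a target pair. For each row node $v$ and each axis $\mathbf e_i$ along which no row containing $v$ runs, add target partners of $v$ at $\bar v\pm\mathbf e_i$. We call these *guides*. At each untethered end of a row of positive level, add a target partner at the next lattice point beyond the end. We call it a *stop*. Coincident guides and stops are merged.

The input position of a tethered end $v$ is at distance $\epsilon$ from $\bar v$, inwards along its row. Every other row node receives a rational non-lattice input position at distance between $\epsilon/4$ and $\epsilon/2$ from its base point, different from all other input positions.

We check that the input positions of tethered ends cause no coincidences. They differ from one another, because their coordinates determine the level, the row and the end. They differ from the stops, which have a coordinate outside all bands. Suppose such a position $z$, on a row $\Lambda$, were a guide. Then $\epsilon$ is an integer, and $z$ guides an unshared node based at a planar lattice neighbour of $z$. There are two possibilities.

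- The node lies on a row parallel and adjacent to $\Lambda$. That row is in the same tent as $\Lambda$ and is tethered to the same anchor, so the node is shared.
- The node lies on a row crossing $\Lambda$ next to $z$. Since $1\le\epsilon\le L'-2$, this is the peak row or a row of the inner ramp, so the node is shared with $\Lambda$.

Both are contradictions.

Finally, cage every row node $v$ to the box $K_v=\bar v+[-\tau,\tau]^D$, with $R=\epsilon+1$, precision $\sigma_0$ and multiplicity $k+1$. For nodes on rows of level 0, replace the first factor $[-\tau,\tau]$ by $[(c-\gamma)\tau,(c+\gamma)\tau]$ if the row has label $c$, and by $[-2\sigma_0,2\sigma_0]$ if it is a slack row.

The attacker may move any $k$ nodes. For Fixed-SALPSN, let $A$ be the set of row nodes. The construction takes polynomial time.

**Local constraints.** Let $d_v=v'-\bar v$, and define
$$g(b)=1-(1-b^p)^{1/p}.$$
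For small $b\ge0$ we have $g(b)\le b^p$ and $g(b)=b^p/p+O(b^{2p})$.

Number the nodes of a row from its low end. For the $l$-th node, let $a_l$ be the component of $d_v$ along the row, called its *value*, and let $d_l^\perp$ be the remaining part. For small displacements, consecutive nodes are at distance at least 1 exactly when
$$a_l-a_{l+1}\le g(\|d_l^\perp-d_{l+1}^\perp\|).\tag{1}$$
At the low end, a stop and the budget of a tethered node impose, respectively,
$$a_1\ge-g(\|d_1^\perp\|)\qquad\text{and}\qquad a_1\ge\epsilon\, g(\|d_1^\perp\|/\epsilon).\tag{2}$$
The conditions at the high end are symmetric. A pair of guides bounds the corresponding coordinate of $d_v$ by $\|d_v\|^p$ in absolute value.

On a row of level $j+1$, define the *offset* $b_l$ of a node to be its value on the level-$j$ row sharing it, or zero if there is no such row. The *low balance* $\Phi^-$ is the sum of $|b_l-b_{l+1}|^p/p$ over the low side, minus $\epsilon^{1-p}|b_1|^p/p$ if the low end is tethered. The *high balance* $\Phi^+$ is defined symmetrically.

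We compute the contribution of a tent of type $i$ to a balance. Suppose the offset on each of its rows that is used lies within $\omega X$ of $cX$, where $c$ is the label, $X>0$ and $0\le\omega\le1/4$. If the peak offset has absolute value $P$, call
$$u=\beta\,\bigl(P/(L2^{si})\bigr)^p$$
the *reading* at that peak node.

The steps of a ramp sum to $P$. When we expand their $p$-th powers about their mean, the linear terms cancel. Up to $O(\omega^2X^p)$, the outer ramp therefore contributes $L(P/L)^p/p$, and the inner ramp contributes $L'(P/L')^p/p=LT(P/L)^p/p$. A tether subtracts $\epsilon^{1-p}P^p/p=LT^3(P/L)^p/p$. Since $T^3-T=w(T+1)$, the contribution of the tent is
$$2^{ri}u+O(\omega^2X^p)\ \text{ if ridden},\qquad -w2^{ri}u+O(\omega^2X^p)\ \text{ if tethered to}.\tag{3}$$

**Soundness: error bounds.** Suppose an attack moves at most $k$ nodes and succeeds under the weak rule. Every row node ends within $\sigma_0$ of its box, so $\|d_v\|=O(\tau)$. Hence all $k$ row nodes move, and no other node does.

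Let $M_j$ be the largest absolute value on rows of level at least $j$. A node lies on at most two rows, and its other coordinates are guided. So $\|d_v\|$ is at most four times the largest absolute value of $v$. In particular, $\|d_v\|\le4M_j$ on rows of level at least $j+1$. Summing (1) from either end and using (2) gives
$$M_{j+1}\le k(8M_j)^p.$$
With $\Gamma=(8^pk)^{1/(p-1)}$, this says $\Gamma M_{j+1}\le(\Gamma M_j)^p$. Since $M_0=O(\tau)$, a large $A_0$ gives $M_j\le\mu_j$ for all $j$.

On a row of level $j+1$, the vector $d_l^\perp$ differs by $O(\mu_j^p)$ from $b_l$ times the direction of level $j$. For a node shared with level $j$, this follows from the guides. For any other node, $\|d_v\|\le4\mu_{j+1}=4\mu_j^p$. Replacing a term of (1) or (2) by its counterpart in the balances thus costs $O(\mu_j^{2p-1})$. Moreover,
$$\mu_j^{2p-1}=\tau_{j+1}^{(1-\alpha/2)(1+8\alpha)}\le\tau_{j+1}^{1+7\alpha}.$$
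We sum at most $k$ such errors. For large $A_0$, every core value $a$ on the row therefore satisfies
$$-\Phi^--\tau_{j+1}^{1+6\alpha}\ \le\ a\ \le\ \Phi^++\tau_{j+1}^{1+6\alpha}.\tag{4}$$
Offsets vanish in the core. The same estimate thus shows that, on a row of level $j$,
$$a_l\le a_{l'}+\tau_j^{1+6\alpha}\qquad\text{for core nodes }l<l'.\tag{5}$$
For $j=0$, (5) follows directly from (1), which bounds the total drop by $O(k\tau^p)$, since $p\ge1+8\alpha$.

Let $\hat\sigma_j$ be the maximum of $\tau_j^{1+4\alpha}$ and the absolute core values on the slack rows of level $j$. Then $\hat\sigma_0\le3\sigma_0$, and (4) gives $\hat\sigma_{j+1}\le3\hat\sigma_j^p$. Hence $\hat\sigma_j\le\tau_j^{1+3\alpha}$. A slack row therefore contributes at most $2\tau_{j+1}^{1+3\alpha}$ to a balance at level $j+1$.

**Soundness: squaring the error.** Put $\nu=\min\{2,p\}$ and $\omega_j=4\gamma\,2^{-\nu^j}$. Fix a variable $x$. We construct numbers $X_0=\tau,X_1,\dots,X_{m+2}$ with
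$$X_{j+1}=\beta X_j^p(1+O(\omega_j)).\tag{6}$$
They will have the following property for $j\le m+1$:

> $(*_j)$ Every core value on a level-$j$ tent row of $x$ with label $c$ lies within $\omega_jX_j$ of $cX_j$.

The cages give $(*_0)$. For small $\gamma$, (6) and $\beta\ge2$ imply $X_{j+1}\ge X_j^p$, and hence $X_j\ge\tau_j$.

Assume $(*_j)$, and put $\Delta=(\omega_j^2+\tau_j^\alpha)X_j^p$. The errors in (3) and (4), and the contributions of slack rows, are all $O(\Delta)$.

Call a node of a level-$j$ peak row *central* if it lies between the low and the high calibration rows of level $j+1$. Choose one central node on the peak row of each tent $U$ of $x$, and let $u_U$ be its reading.

Consider the calibration row for $(U,\mathcal U)$. By (4), its two balances sum to at least $-O(\Delta)$. By (3), the reading of $U$ at this row is then at most the weighted average of the readings of $\mathcal U$ at this row, plus $O(\Delta)$.

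Suppose $U$ is low. Its values are positive, those of $\mathcal U$ are negative, and the calibration row lies on the high side of the central nodes. By (5), passing to the central nodes raises the reading of $U$ by at most $O(\Delta)$, and lowers each reading of $\mathcal U$ by at most $O(\Delta)$. The case of a high tent is symmetric. In both cases,
$$u_U\le\sum_{U'\in\mathcal U}\lambda_{U'}u_{U'}+O(\Delta),\qquad\text{where }\lambda_{U'}\ge1/W,\quad\sum\lambda_{U'}=1.$$

If $u_U$ is within $O(\Delta)$ of the largest chosen reading, it follows that the same holds for every $U'\in\mathcal U$. Let $U$ have type $i$. Every opposite tent of type at most $i+1$ belongs to some admissible $\mathcal U$: its weight is at most $w2^{ri}$, and type-0 tents can supply the remainder. Starting from a tent of largest reading, we thus reach every tent of $x$ within $q+2$ steps. So all chosen readings agree up to $O(\Delta)$.

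Let $X_{j+1}$ be one of them. Then (6) follows from $(*_j)$. The central nodes were arbitrary. Changing the choice on one tent at a time shows that *every* central reading of $x$ equals $X_{j+1}+O(\Delta)$.

Tent rows and test rows of level $j+1$ meet peak rows only at central nodes. By (3), a tent row with label $c$ has
$$\Phi^-=-cX_{j+1}+O(\Delta),\qquad\Phi^+=cX_{j+1}+O(\Delta).$$
By (4), its core values lie within $C_1(\omega_j^2+\tau_j^\alpha)X_{j+1}$ of $cX_{j+1}$, where $C_1\ge1$ depends only on $D,p,\epsilon$. Take $\gamma\le1/(8C_1)$ and $\tau^\alpha\le\gamma/(2C_1)$. Then both $C_1\omega_j^2$ and $C_1\tau_j^\alpha$ are at most $\omega_{j+1}/2$. This completes the induction.

Write $X_j,Y_j,Z_j$ for the numbers belonging to $x,y,z$. Apply (3) and (4) to a test row of level $j\in\{m+1,m+2\}$. According to its kind, we obtain
$$X_j+Y_j\le(1+O(\omega_m))Z_j\qquad\text{or}\qquad Z_j\le(1+O(\omega_m))(X_j+Y_j).$$
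By (6), the numbers at level $m+2$ are $\beta$ times the $p$-th powers of those at level $m+1$, up to a factor $1+O(\omega_m)$. So the positive numbers at level $m+1$ form an $O(\omega_m)$-solution. Our choice of $m$ makes this a $2^{-2^{CN}}$-solution, which excludes the no case of Lemma 2.

**Completeness.** Take a solution with entries in $[1,C^2]$. For a variable with value $x$, now define
$$X_0=\tau x^{1/p^{m+1}},\qquad X_{j+1}=\beta X_j^p.$$
Then $X_{m+1}$ is proportional to $x$ and $X_{m+2}$ to $x^p$, with factors independent of the variable. For large $m$ we have $|X_0-\tau|\le\gamma\tau/(2W)$. Also put $\sigma_{j+1}=\sigma_j^p/p$. For large $A_0$, all $j$ satisfy $X_j\le\mu_j$ and $\sigma_j\ge\tau_j^{1+5\alpha}$.

The *intended value* of a level-$j$ tent row with label $c$ is $cX_j$, and that of a slack row is $\sigma_j$. Set all guided coordinates to zero. We choose nonzero values level by level, keeping the core values of tent and slack rows within $\tau_j^{2p}$ of their intended values. At level 0, take strictly increasing values along each row, all this close to the intended value.

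Suppose level $j$ is done, and consider a row of level $j+1$. Its offsets are now known. Define $\Psi^\pm$ like $\Phi^\pm$, but with the exact terms $g(|b_l-b_{l+1}|)$ and $\epsilon g(|b|/\epsilon)$. Only $O(1)$ offsets are nonzero. Thus $\Psi^\pm$ differs from $\Phi^\pm$ evaluated at the intended offsets by
$$O(\mu_j^{2p})=O(\tau_{j+1}^{2-\alpha})\le\sigma_{j+1}/2.$$
At the intended offsets, (3) is exact with reading $X_{j+1}$, and the slack rows contribute $2\sigma_{j+1}$ on each side. For a tent or slack row, the open interval $(-\Psi^-,\Psi^+)$ therefore contains the intended value. For a calibration or test row, the tent contributions have a nonnegative sum, so the interval is nonempty.

Give all core nodes the intended value or, on a calibration or test row, any common value from this interval. Extend outwards by $a_l-a_{l+1}=g(|b_l-b_{l+1}|)$. Both end conditions then hold strictly. Now add $\zeta l$ to $a_l$. For a suitable small $\zeta>0$, all values are nonzero, the end conditions and the required accuracy are preserved, and (1) is strict. Later levels add sideways motion only in the core, where the offsets are zero, so (1) remains strict.

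Values at positive levels are $O(\mu_0^p)$, and so at most $\tau$ in absolute value. Every row node thus lies in its box, and all cage pairs are strictly hidden. Each guided node has a nonzero displacement perpendicular to the axis of its guide, so guide pairs are strictly hidden too. Tethered ends respect the budget by (2). The other row nodes move by at most $\epsilon/2+O(\tau)\le\epsilon$. The attack moves only the $k$ row nodes and succeeds under the strict rule. □

The next theorem supplies the remaining lower bounds and shows that approximation does not help.

**Theorem 3.** *Let $p\ge1$ be rational or infinite, let $\epsilon>0$ be rational, and suppose that $D\ge2$ or $\epsilon>1/2$. Fix rationals $\delta\in(0,1/2)$ and $c\ge1$. For instances with $S=V$ and $n=|V|$, it is NP-hard to distinguish the following cases:*

- *some successful attack with budget $\epsilon$ moves at most $n^\delta$ nodes;*
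- *every successful attack with budget $c\epsilon$ moves more than $n^{1-\delta}$ nodes.*

*This holds even if a successful attack with budget $\epsilon$ is given. Fixed-SALPSN is also NP-hard for these parameters.*

*Proof.* We build $N$ *main nodes* and cage each of them with $R=c\epsilon$, constant precision, and multiplicity $M=N^{\lceil2/\delta\rceil}$. Then $M\le n=O(NM)$. After padding the source instance so that $N$ is large, we have $N\le n^\delta$ and $M>n^{1-\delta}$.

In yes-instances it will suffice to move the main nodes. In no-instances, no attack with budget $R$ that moves fewer than $M$ nodes will succeed. This also gives the claim about Fixed-SALPSN. Below, $\gamma$ is a sufficiently small constant with $1/\gamma\in\mathbb N$.

**Case $D\ge2$.** It is NP-complete to decide whether a partial 3-colouring of a bipartite graph extends to a proper 3-colouring [9]. Use the colours $0,1,2$. Let $I_v=\{i\}$ if the vertex $v$ is precoloured with $i$, and $I_v=[0,2]$ otherwise.

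Put $(\mathbf u,\mathbf w)=(\mathbf e_1,\mathbf e_2)$ for finite $p$, and $(\mathbf u,\mathbf w)=(\mathbf e_1+\mathbf e_2,\mathbf e_1-\mathbf e_2)$ for $p=\infty$. For $\lambda>0$, the function $\varphi(z)=\|\lambda\mathbf u+\gamma z\mathbf w\|$ is strictly increasing in $|z|$. Choose a rational $\lambda$ with $\varphi(3/4)<1<\varphi(1)$, and note that $\lambda>1-\gamma$. Choose a rational $\eta>0$ with $\varphi(3/4)+2\eta<1$.

The vertices are the main nodes, and the edges are target pairs. Let $K_v=\gamma I_v\mathbf w$ on one side of the bipartition and $K_v=\lambda\mathbf u+\gamma I_v\mathbf w$ on the other. Give the main nodes distinct input positions within $\gamma$ of their sets $K_v$, and cage them to these sets with precision $\eta$.

A proper extension gives a strictly successful attack with moves of length at most $3\gamma\le\epsilon$. Conversely, suppose that a successful attack moves fewer than $M$ nodes. Each $v$ ends within $\eta$ of a point of $K_v$, with some parameter $z_v\in I_v$. Adjacent vertices must satisfy $|z_u-z_v|>3/4$. Colouring each vertex by the third of $[0,2]$ that contains its parameter gives a proper extension.

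**Case $D=1$ and $\epsilon>1/2$.** We reduce from 3-SAT. Each main node receives an interval $I_v$. An *ideal placement* puts each main node in its interval, with all target pairs among them at distance at least 1.

For every literal $z$ and $j=0,\dots,4$, create a node $(z,j)$ with interval $[j,j+1]$. Pair it with $(\neg z,j)$ and, if $j<4$, with $(z,j+1)$. In an ideal placement, $(z,j)$ and $(\neg z,j)$ occupy opposite endpoints. A node at its right endpoint forces the next node of the same literal to its right endpoint. Thus all nodes of $z$ are at their left endpoints or all are at their right endpoints, and $\neg z$ does the opposite. Call $z$ true in the first case.

For a clause $z_1\vee z_2\vee z_3$, create a path of target pairs $a_1,b_1,a_2,b_2,a_3,b_3$. Give $a_i$ and $b_i$ the interval $[2i-1,2i+\gamma]$, with the further restrictions $a_1\ge1+\gamma$ and $b_3\le6$. Pair $b_i$ with $(z_i,2i-2)$.

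Every ideal placement has $a_{i+1}\ge b_i+1$. If $z_i$ is false, then $b_i\ge2i$, which forces $b_i\ge a_i+1$. Three false literals would therefore give $b_3\ge a_1+5>6$, which is impossible. If instead $z_h$ is true, the clause can be placed by
$$(a_i,b_i)=\begin{cases}(2i-1+\gamma,\ 2i+\gamma)&i<h,\\(2i,\ 2i-1)&i=h,\\(2i-1,\ 2i)&i>h.\end{cases}$$
So an ideal placement exists exactly when the formula is satisfiable.

Give the main nodes distinct input positions within $\gamma$ of the midpoints of their intervals. Cage each to its interval enlarged by $\gamma/8$ at both ends, with precision $\gamma/8$. Multiplying an ideal placement by $1+\gamma/60$ gives a strictly successful attack, with moves of length at most $1/2+2\gamma\le\epsilon$.

Conversely, a successful attack that moves fewer than $M$ nodes puts each main node within $\gamma/4$ of its interval. Round to the nearest multiple of $\gamma$, breaking ties upwards. This map is nondecreasing and commutes with adding 1, so it produces an ideal placement.

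**The supplied attack.** For $D\ge2$, place each main node anywhere in $K_v$. For $D=1$, use any truth assignment and put $(a_i,b_i)=(2i-1,2i)$ in all clauses. Every target pair, including the cage pairs, is now at distance at least $1-\gamma$. Multiply the positions of *all* nodes by $1+2\gamma$. All target pairs become strictly hidden. The additional movement is at most $2\gamma(R+10)$, so the budget $\epsilon$ is respected for small $\gamma$. □

These results bear on two claims of [7]. Its Theorem 4 states that Fixed-SALPSN is solvable by convex programming when $f$ is convex in the vector $z=(|x_i-y_i|^p)_i$. However, $f(z)=2^{-\sum_i z_i}$ is convex, and with $\theta=1/2$ it yields the weak rule. By Theorem 3, no polynomial algorithm handles this $f$ unless P = NP. The difficulty is that convexity in $z$ does not imply convexity in the positions. Theorem 6 of [7] states a polynomial 2-approximation for SALPSN. Unless P = NP, Theorem 3 excludes this, whether one minimizes the number of moved nodes or the budget for a given $k$.

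## 6 ALGORITHMIC RESULTS

It remains to prove the upper bounds of Theorem 1.

**Theorem 4.** *Let $D=1$ and $\epsilon\le1/2$. In polynomial time, one can find a successful attack that moves the fewest nodes, all from $S$, or determine that none exists.*

*Proof.* Orient each target pair from its smaller node $u$ to its larger node $v$. Every attack has $u'-v'<2\epsilon\le1$. The pair is therefore hidden exactly when $v'-u'\ge1$, with strict inequality under the strict rule.

The resulting digraph is acyclic. If $v\ne u$ is reachable from $u$, let $\ell(u,v)$ be the number of arcs on a longest path from $u$ to $v$, and define the *deficit*
$$d(u,v)=\ell(u,v)-(v-u).$$
Say that a deficit *violates* a bound $b$ if it is greater than $b$ under the weak rule, or at least $b$ under the strict rule.

For a set $A$ of movable nodes, put $\epsilon_v=\epsilon$ on $A$ and $\epsilon_v=0$ elsewhere. We claim that $A$ admits a successful attack exactly when no $d(u,v)$ violates $\epsilon_u+\epsilon_v$. Necessity follows by summing along a longest path. For sufficiency, put $\ell(v,v)=0$ and
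$$v'=\max_u\bigl(u-\epsilon_u+(1+\zeta)\ell(u,v)\bigr),$$
where $u$ ranges over $v$ and the nodes from which $v$ is reachable. Under the weak rule, take $\zeta=0$. Under the strict rule, take $\zeta$ to be the least of the positive numbers $\epsilon_u+\epsilon_v-d(u,v)$, divided by $|V|$. Then $|v'-v|\le\epsilon_v$, and every arc has length at least $1+\zeta$. This proves the claim.

If some deficit violates $2\epsilon$, no successful attack exists. Otherwise, let $F$ consist of both ends of every pair whose deficit violates $\epsilon$. Write $u\prec v$ if $d(u,v)$ violates $0$. By the claim, $A$ admits a successful attack exactly when $F\subseteq A$ and no two nodes outside $A$ are related by $\prec$.

Concatenating paths gives $d(u,w)\ge d(u,v)+d(v,w)$, so $\prec$ is a strict partial order. We therefore need a largest antichain that contains $V\setminus S$ and avoids $F$. Check that $V\setminus S$ is itself an antichain avoiding $F$. Delete it, every node comparable with one of its elements, and $F$. A maximum antichain of the remaining order can be found by bipartite matching [6]. Together with $V\setminus S$, it is an optimal set of unmoved nodes. □

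Taking $S=A$ solves Fixed-SALPSN as well.

**Theorem 5.** *SALPSN and Fixed-SALPSN belong to $\exists\mathbb R$ for every rational $p\ge1$. They belong to NP if $D=1$ or $p\in\{1,\infty\}$.*

*Proof.* Use real variables for the new positions and 0/1 variables for the moved set. For $p=r/s$, a term $|y|^p$ is represented by a variable $z\ge0$ with $z^{2s}=y^{2r}$. This gives an existential formula of polynomial size.

If $D=1$ or $p\in\{1,\infty\}$, the norm is the maximum of finitely many rational linear forms. Guess the moved set and, for every target pair, a form witnessing that it is hidden. What remains is a system of weak and strict linear inequalities, which is decidable in polynomial time. □

Theorems 2–5 together prove Theorem 1.

## 7 CONCLUSION

For predictors that threshold an $\ell_p$ distance, with $p$ rational or infinite and a rational budget in the same norm, we have determined the complexity of hiding links in every fixed dimension. The problem is polynomial for a single feature and a budget of at most half the prediction radius. In all other cases it is hard, even to approximate. With at least two features and $1<p<\infty$, merely placing a prescribed set of nodes is as hard as solving general systems of polynomial inequalities. We have not treated norms outside this family, different norms for the budget and the predictor, or restricted classes of target graphs.

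## REFERENCES

[1] M. Abrahamsen, T. Miltzow, and N. Seiferth. 2020. Framework for ∃R-completeness of two-dimensional packing problems. In *FOCS*.

[2] R. Connelly and W. Whiteley. 1996. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM Journal on Discrete Mathematics* 9, 453–491.

[3] A. Dumitrescu and M. Jiang. 2009. Dispersion in disks. arXiv:0912.2125.

[4] J. Fiala, J. Kratochvíl, and A. Proskurowski. 2005. Systems of distant representatives. *Discrete Applied Mathematics* 145, 306–316.

[5] F. V. Fomin, P. A. Golovach, T. Inamdar, S. Saurabh, and M. Zehavi. 2023. Kernelization for spreading points. In *ESA*. arXiv:2308.07099.

[6] D. R. Fulkerson. 1956. Note on Dilworth's decomposition theorem for partially ordered sets. *Proceedings of the AMS* 7, 701–702.

[7] M. T. Godziszewski, Y. Vorobeychik, and T. Michalak. 2023. Adversarial link prediction in spatial networks. In *AAMAS*.

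[8] G. Jeronimo, D. Perrucci, and E. Tsigaridas. 2013. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization* 23, 241–255. arXiv:1112.0544.

[9] J. Kratochvíl. 1993. Precoloring extension with fixed color bound. *Acta Mathematica Universitatis Comenianae* 62, 139–153.

[10] S. Li and H. Wang. 2016. Separating overlapped intervals on a line. arXiv:1609.07766.

[11] A. Lubiw and M. Schaefer. 2025. Recognizing penny and marble graphs is hard for existential theory of the reals. arXiv:2508.10136.

[12] T. Miltzow and R. F. Schmiermann. 2021. On classifying continuous constraint satisfaction problems. In *FOCS*. Full version: arXiv:2106.02397.

[13] M. Rademaker, B. De Baets, and H. De Meyer. 2012. Optimal monotone relabelling of partially non-monotone ordinal data. *Optimization Methods and Software* 27, 17–31.

[14] M. Schaefer. 2013. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*. Springer.

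[15] M. Schaefer, J. Cardinal, and T. Miltzow. 2024. The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006.

[16] K. Zhou, T. P. Michalak, M. Waniek, T. Rahwan, and Y. Vorobeychik. 2019. Attacking similarity-based link prediction in social networks. In *AAMAS*, 305–313.
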